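# Tight Communication Complexity for Federated Learning with Small Third-Order Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias-reduced local methods find a point with $\|\nabla f\|^2\le\varepsilon$ in $O(\zeta\Delta/\varepsilon)$ communication rounds, where $\zeta$ bounds the differences between local Hessians and $\Delta$ is the initial gap. However, the known matching lower bound needs rapidly varying Hessian differences and covers only zero-respecting algorithms. In this paper, we determine what can be gained when these differences are $\rho$-Lipschitz. If one worker computes freely and the others return one gradient per round, then in every dimension $d$ above a polylogarithmic threshold the optimal number of rounds is
$$\widetilde\Theta\Big(\min\Big\{\frac{\zeta\Delta}{\varepsilon},\ d+\frac{\sqrt{d\rho}\,\Delta}{\varepsilon^{3/4}}\Big\}\Big).$$
Algorithmically, a lazily updated curvature correction attains the second term. Theoretically, we prove the lower bound for all randomized algorithms, and we extend it, with a rescaled $d$, to methods in which every worker takes local steps. In particular, even when the local objectives differ only by quadratics, nothing improves by more than logarithmic factors on the better of ordinary bias reduction and learning the entire Hessian difference.

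## 1 Introduction

In federated learning, several workers minimize the average $f$ of their local objectives $f_p$, and communication is often the dominant cost. *Local methods* try to replace communication by local computation. How well they succeed depends on how similar the local objectives are.

Karimireddy et al. (2020) showed that, for quadratic objectives, the relevant quantity is the *second-order heterogeneity* $\zeta$, which bounds $\|\nabla^2f_p-\nabla^2f_{p'}\|$. Murata and Suzuki (2021) removed the quadraticity assumption. Their method, BVR-L-SGD, needs $O(\zeta\Delta/\varepsilon)$ rounds for smooth nonconvex objectives once the local computation budget is large. *This bound depends only on the differences between the objectives.* Their common part affects only the local work.

Patel et al. (2022) proved a matching lower bound for zero-respecting algorithms. In their example, however, the Hessian differences have a Lipschitz constant of order $\zeta^2/\sqrt\varepsilon$. For a fixed smooth learning problem this constant does not grow as $\varepsilon\to0$, and for least squares with a shared nonconvex regularizer it is zero. In non-distributed optimization, a Lipschitz Hessian improves the complexity from $1/\varepsilon$ to $1/\varepsilon^{7/8}$ in every dimension (Carmon et al., 2017).

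In summary, second-order similarity reduces communication, and existing results leave room for a further gain at the next order. We therefore ask: ***how far can the complexity $\zeta\Delta/\varepsilon$ be improved when the local objectives are also similar to third order, or even differ only by quadratics?***

### Main Contributions

We answer this question up to logarithmic factors. Table 1 compares the answer with earlier results.

**Algorithmic Features.** We add to the bias-reduced estimator a finite-difference estimate of the Hessian of $f-f_1$, refreshed about once every $d$ rounds. This adapts the lazy Hessian idea of Doikov et al. (2023). Only points and gradients are exchanged, and the common part needs only a Lipschitz gradient.

**Theoretical Features.** Our main result is the matching lower bound. It holds for *all randomized algorithms*, even when one local objective is known completely. It has three consequences, each up to logarithmic factors.

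- **Quadratic differences cost $\min\{d,\zeta\Delta/\varepsilon\}$ rounds.** Hence no similarity assumption of order three or higher gives a dimension-free improvement over BVR-L-SGD.
- **The factor $\sqrt d$ of lazy Hessian methods is optimal here.** In contrast, it can be lowered to $d^{1/3}$ when $f$ itself has a Lipschitz Hessian (Adil et al., 2025).
- **Without third-order similarity, $\zeta\Delta/\varepsilon$ is optimal already in polylogarithmic dimension.**

| Result | Rounds | Extra assumptions |
|---|---|---|
| BVR-L-SGD (Murata and Suzuki, 2021) | $\zeta\Delta/\varepsilon$ | large local budget |
| Lower bound (Patel et al., 2022) | $\zeta\Delta/\varepsilon$ | zero-respecting, $d\gtrsim\zeta\Delta/\varepsilon$, $\rho\gtrsim\zeta^2/\sqrt\varepsilon$ |
| Carmon et al. (2017) | $L^{1/2}\rho_f^{1/4}\Delta/\varepsilon^{7/8}$ | $\nabla^2f$ is $\rho_f$-Lipschitz |
| Adil et al. (2025) | $d+d^{1/3}\rho_f^{1/2}\Delta/\varepsilon^{3/4}$ | $\nabla^2f$ is $\rho_f$-Lipschitz |
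| **Upper and lower bound (this paper)** | $\frac{\zeta\Delta}{\varepsilon}\wedge\big(d+\frac{\sqrt{d\rho}\Delta}{\varepsilon^{3/4}}\big)$ | third-order heterogeneity $\rho\in[0,\infty]$, $d$ at least polylogarithmic |

*Table 1. Rounds needed for $\mathbb E\|\nabla f\|^2\le\varepsilon$, without logarithmic factors. The last row is the case $Q=1$ of Section 2.1.*

**Other Related Work.** Recent lower bounds under Hessian similarity concern particular methods (Tovmasyan et al., 2026) or zero-respecting ones (Wang, 2026). Optimization with one freely accessible similar objective is studied by Woodworth et al. (2023) and Jiang et al. (2024). Doikov and Grapiglia (2023) implement lazy Hessians by finite differences.

Our lower bound uses several earlier ideas. Chains of hidden directions appear in Carmon et al. (2020), and Arjevani and Shamir (2015) give alternate links of a chain to different workers. Hidden descending paths are used in low dimension by Vavasis (1993) and Bubeck and Mikulincer (2020). Planted spikes and truncated likelihood ratios for matrix-vector queries come from Simchowitz et al. (2018). Storing a sequence as a sum of outer products is the idea of associative memory (Amari, 1972), and our reuse of coordinates resembles the checkpointing of Bennett (1989).

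## 2 Problem Definition and Assumptions

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $[n]=\{1,\dots,n\}$, and $a\wedge b=\min\{a,b\}$. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

### 2.1 Problem Setting

We seek $x^{\rm out}\in\mathbb R^d$ with $\mathbb E\|\nabla f(x^{\rm out})\|^2\le\varepsilon$, where $f=\frac1P\sum_{p=1}^Pf_p$. Worker 1, the *leader*, knows $f_1$ completely and may compute without limit. The other workers are *followers*.

In a round, each follower evaluates the value and gradient of its own objective at adaptively chosen points. Its choices may depend on $f_1$, on shared randomness, on all earlier rounds, and on its own answers in this round. The followers together use **at most $Q$ distinct points per round**. All answers are shared at the end of the round. We write $D=d/Q$.

The case $Q=1$ corresponds to broadcasting one point and aggregating one gradient. A method in which every worker evaluates at most $\mathcal B$ gradients per round has $Q\le P\mathcal B$. BVR-L-SGD with $K$ local steps on one selected worker has $Q=O(K)$. Gradients are exact, so our lower bounds also apply to stochastic problems, with each local distribution a point mass.

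### 2.2 Theoretical Assumptions

**Assumption 1 (Heterogeneity).** For all $p,p'$, the map $\nabla^2f_p-\nabla^2f_{p'}$ has norm at most $\zeta$ everywhere and is $\rho$-Lipschitz.

We call $\rho$ the *third-order heterogeneity*. The value $\rho=\infty$ gives the assumption of Murata and Suzuki (2021), and $\rho=0$ means that the differences are quadratic.

**Assumption 2 (Smoothness).** Each $f_p$ is $C^2$ and has an $L$-Lipschitz gradient.

Hessian differences never exceed $2L$, so we take $0<\zeta\le L$ at the cost of a factor of two.

**Assumption 3 (Initial gap).** $f$ has a minimizer and $f(0)-\min f\le\Delta$.

## 3 Approach and Proposed Constructions

### 3.1 Core Concepts and Approach

Write $f=f_1+h$, so that only $h$ is unknown to the leader. The first building block below gives the algorithm. The other three give the hard instance.

**Curvature Correction.** Bias reduction estimates $\nabla f(y)$ by $\nabla f_1(y)+\nabla h(x)$, where $x$ is the last communicated point. We add $H(y-x)$ with $H\approx\nabla^2h$. Computing $H$ takes about $D$ rounds, so we reuse it for as many.

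**Hidden Keys.** A quadratic has no flat region in which to hide a direction. We instead hide unit vectors $u_1,\dots,u_T$, called *keys*, as terms $u_tu_t^\top$ and $u_tu_{t\pm1}^\top$ beneath Gaussian noise. The keys come from public codebooks. The common part confines stationary points to the vicinity of the codebooks' convex hulls, where the noise is negligible. Thus the keys shape the landscape, although matrix-vector products reveal them only one at a time.

**Recycling.** Hiding a key for $T$ rounds takes about $T$ coordinates, so separate blocks would need dimension $T^2$. Reusing a block, however, forfeits the decrease of $f$ earned by its key. We pass this decrease on to a later key of larger weight, as in a binary counter, and use only $O(\log T)$ blocks. A clock coordinate is pushed forward when the current key is held and backward otherwise.

**Gates.** A fixed matrix can be learned in about $D$ rounds. To force more rounds, we use fresh matrices for each group of about $D$ keys and switch them on only near the preceding key. The switch is spread over a distance of about $D$, which makes the third derivative about $1/D$.

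### Concrete Algorithm

**Algorithm 1: Curvature-Corrected Local GD$(r,M,K)$.** Start at $x=0$ and repeat the following stage.

1. Put $\tau=r/\sqrt d$. Aggregate $\nabla f$ at $x$ and at $x+\tau\mathbf e_i$ for $i\in[d]$. The leader forms the matrix $H$ with columns $(\nabla h(x+\tau\mathbf e_i)-\nabla h(x))/\tau$.
2. Repeat $M$ times: aggregate $\nabla f(x)$, and replace $x$ by Local-Routine$(x,H)$.

**Algorithm 2: Local-Routine$(x,H)$, run by the leader.** Set $y=x$, repeat the following $K$ times, and return $y$.

1. Set $v=\nabla f_1(y)+\nabla h(x)+H(y-x)$.
2. If $\|v\|\le\frac34\sqrt\varepsilon$, stop Algorithm 1 and output $y$. Otherwise set $y\leftarrow y-(r/K)\,v/\|v\|$.

### Concrete Instance

Fix integers $1\le j_*\le J$. We write $O^*(X)$ for a quantity of absolute value at most $(J+1)^{C'}X$, where $C'$ is an absolute constant. Let $\kappa=(J+1)^{-C_0}$. The constants $C'$ never depend on $C_0$, so a large absolute $C_0$ makes every $O^*(\kappa)$ below as small as required. Put
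$$\delta=\kappa^4,\quad\theta=\kappa^9,\quad m=\lceil\theta^{-4}Q2^{j_*}\rceil,\quad k=\lfloor\theta^3m\rfloor,\quad\gamma=8\sqrt{2(J+1)}.$$
Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

**Schedule.** Traverse a complete binary tree depth first, with the leaves at level $0$ and the root at level $J$. Entering and leaving a node $v$ produce *tokens* $\mathrm{in}(v)$ and $\mathrm{out}(v)$. Number the tokens $1,\dots,T=2^{J+2}-2$ in order. Let $j_t$ be the level of token $t$, and put $n_t=2^{j_t}$ and $s_t=n_1+\dots+n_t$. Note that $|j_t-j_{t+1}|\le1$.

Fix a $C^\infty$ function $\vartheta$ that equals $0$ up to $-1/8$, equals $\pi/2$ from $9/8$ on, and has positive derivative in between. Put $\beta=\sin^2\vartheta$ and $c_0=\min_{[0,1]}\beta'>0$. The function $\beta_t(s)=\beta((s-s_{t-1})/n_t)$ rises from $0$ to $1$ on the *window*
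$$I_t=[s_{t-1}-n_t/8,\ s_t+n_t/8].$$

For $t=\mathrm{in}(v)$, let $t^+=\mathrm{out}(v)$ and $E_t=1$. For $t=\mathrm{out}(v)$, let $t^+=\mathrm{out}(\mathrm{parent}(v))$ and $E_t=2(j_t+1)$. With the convention $\beta_{T^+}=0$, define
$$\alpha_t(s)=\sqrt{E_t\,(\beta_t(s)-\beta_{t^+}(s))}.$$
At clock value $s$, token $t$ is *active* if $\alpha_t(s)>0$ and *current* if $s\in I_t$.

**Codebooks.** Fix a set $\mathcal C\subset\{\pm m^{-1/2}\}^m$ with the following properties. It exists by Lemma 4.5.

- (C1) $\#\mathcal C\le2^{\theta^2m/10}$.
- (C2) $\langle u,u'\rangle\ge-\theta$ for all $u,u'\in\mathcal C$.
- (C3) Any $2k$ signs of a uniform element of $\mathcal C$ are independent and unbiased.

Independently for each $t$, obtain $\mathcal C_t$ by multiplying $\mathcal C$ coordinatewise by a uniform sign vector, and draw the key $u_t$ uniformly from $\mathcal C_t$. Put
$$\mathcal K_t=\mathrm{conv}(\mathcal C_t\cup\{0\}),\qquad \mathcal M_j(s)=\sum_{t:\,j_t=j}\alpha_t(s)\mathcal K_t .$$

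**Hidden part.** The Euclidean variable is $w=(s,w_0,\dots,w_J)\in\mathbb R\times(\mathbb R^m)^{J+1}$. Write $x_j=2^{-j}w_j$ and $b_t=\langle u_t,x_{j_t}\rangle$. With $w_{J+1}=0$, define
$$\chi_j=1-\Psi\Big(\frac{\|(w_0,\dots,w_{j+1})\|}{10\gamma2^j}\Big),\qquad \omega(b)=b\,\Psi(b/\delta).$$
There are two cases.

- If $j_*<J$, the tokens of level at least $j_*$ are *large*. Each node $v$ of level $j_*$ has the *group* $\mathcal G_v=\{t:\mathrm{in}(v)<t<\mathrm{out}(v)\}$ and the *gate* $G_v=\chi_{j_*}\Psi(b_{\mathrm{in}(v)}/\kappa)$.
- If $j_*=J$, no token is large. The root $v$ has the only group, $\mathcal G_v=[T]$, and $G_v\equiv1$.

The groups and the single large tokens partition $[T]$. We call them *parts*.

Let $N(t)=\{t-1,t+1\}\cap[T]$, and add $\mathrm{in}(v)$ to $N(\mathrm{out}(v))$ whenever $\mathrm{out}(v)$ is large. Put $\hat b_t=b_t+\kappa\sum_{t'\in N(t)}b_{t'}$. For each group, let
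$$q_v=\sum_{t\in\mathcal G_v}n_tb_t\hat b_t+\sum_{o\in\{0,1\}}\ \sum_{j,j'\le j_*,\ |j-j'|\le1}2^j\langle x_j,W^{v,o}_{jj'}x_{j'}\rangle,$$
where all entries of the matrices $W$ are independent $\mathcal N(0,2500/m)$. Define
$$h=-\kappa n_1b_1-\sum_{t\text{ large}}n_t\chi_{j_t}\omega(b_t)\hat b_t-\sum_vG_vq_v.\tag{1}$$

We split $h=h^0+h^1$ by expanding (1), keeping each term's weight, cutoff and gate. The products $b_tb_{t'}$ and $\omega(b_t)b_{t'}$ with $\{t,t'\}=\{i,i+1\}$ form *link $i$* and go to $h^{i\bmod2}$. The noise terms $W^{v,o}$ go to $h^o$. All other terms go to $h^0$.

**Common part.** Let $\Gamma(0)=0$ and $\Gamma'(s)=c_0(\Psi(1+2s/n_1)-1/2)$. With $\psi(x)=\Psi(\|x\|/(3\gamma))$, define
$$\varphi_j(s,x)=\tfrac12\psi(x)\|x\|^2+\tfrac12(1-\psi(x))\,\mathrm{dist}(x,\mathcal M_j(s))^2,$$
$$g(w)=\Gamma(s)+\Lambda\sum_{j=0}^J2^j\varphi_j(s,x_j).$$
Here $\Lambda=B/\theta$, where $B$ is the bound on $h$ in Lemma 4.6. The function $g$ is determined by the codebooks.

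Finally, set $f_1=g$. Divide the followers into two classes of sizes $P_0,P_1$ differing by at most one, and give class $o$ the objective $g+(P/P_o)h^o$. For $P\ge3$ we have $P/P_o\le4$. For $P=2$, set $f_2=g+2h$ instead. In both cases $f=g+h$.

## 4 Complexity Analysis

The proofs are in Appendices A and B.

### 4.1 Analysis of the Algorithm

We suppose Assumptions 1–3 throughout this subsection.

**Lemma 4.1 (Bias).** Every estimator formed in Algorithm 1 satisfies $\|v-\nabla f(y)\|\le\frac32\rho Mr^2$.

**Lemma 4.2 (Descent).** Let $K=\lceil2Lr/\sqrt\varepsilon\rceil$, and suppose every estimator has error at most $\sqrt\varepsilon/4$. Then each call of Local-Routine either outputs $y$ with $\|\nabla f(y)\|^2\le\varepsilon$ or decreases $f$ by at least $r\sqrt\varepsilon/4$.

These two lemmas give the upper bound.

**Theorem 4.3.** Let $\rho<\infty$, $M=\lceil(d+1)/Q\rceil$ and $r=(\sqrt\varepsilon/(6\rho M))^{1/2}\wedge(\Delta/\sqrt\varepsilon)$, with $K$ as above. Then Algorithm 1 outputs a point with $\|\nabla f\|^2\le\varepsilon$ within
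$$M+9+20\sqrt{M\rho}\,\Delta/\varepsilon^{3/4}$$
rounds. For any $\rho$, if Step 1 is omitted and we take $H=0$ and $r=\sqrt\varepsilon/(4\zeta)$, it does so within $1+16\zeta\Delta/\varepsilon$ rounds.

The second statement recovers the known rate of bias reduction.

### 4.2 Analysis of the Hard Instance

We first record three properties of the construction. Let $c_1=\beta(3/4)-\beta(1/4)>0$.

**Lemma 4.4 (Schedule).**

(a) Each $\alpha_t$ is smooth, with $\alpha_t^{(i)}=O^*(n_t^{-i})$ for $i\le2$. At most eight tokens of each level are active, and $\mathcal M_j(s)$ lies in the ball of radius $\gamma$.

(b) At most two tokens are current, and they are consecutive. Every other token has $\alpha_t'\le0$.

(c) $2\sum_tn_t\alpha_t\alpha_t'\ge c_0$ on $[0,s_T]$.

(d) If $\mathrm{in}(v)<t<\mathrm{out}(v)$, then $\alpha_t=O^*(\alpha_{\mathrm{in}(v)})$. If $t$ is also current, then $\alpha_{\mathrm{in}(v)}^2\ge c_1$.

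**Lemma 4.5 (Typical instances).** A set satisfying (C1)–(C3) exists. With probability at least $9/10$ the instance is *typical*, meaning that the following hold.

- (T1) Every noise matrix has norm $O(1)$. So does the matrix with columns $u_{\mathrm{in}(v)},\dots,u_{\mathrm{out}(v)}$, for each $v$ of level $j_*$.
- (T2) $|\langle y,Wy'\rangle|\le50\theta$ for every noise matrix $W$ and all $y,y'\in\bigcup_t\mathcal K_t$.
- (T3) $\sum_{t'\in\mathcal H\setminus\{t\}}\langle u_{t'},y\rangle^2\le\theta^2$ for every part $\mathcal H$, every $t$ and every $y\in\mathcal K_t$.

**Lemma 4.6 (Regularity).** There is a number $1\le B\le\kappa^{-O(1)}$ such that, on every typical instance, each $F\in\{h,h^0,h^1\}$ satisfies
$$|F|\le B\sum_j2^j(1+\|x_j\|^2),\qquad\|\nabla F\|\le B(1+\max_j\|x_j\|),$$
$$\|\nabla^2F\|\le B,\qquad\|\nabla^3F\|\le B2^{-j_*}.$$
If $j_*=J$, then $F$ is quadratic. Moreover, $g$ is $O^*(\Lambda)$-smooth, $f$ is coercive, and $f(0)-\min f=O^*(\Lambda2^J)$.

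The next two lemmas are the core of the argument. The first says that every approximate stationary point displays the last key.

**Lemma 4.7 (Stationary points).** On a typical instance, $\|\nabla f(w)\|\le\theta$ implies $\|x_J\|\le2\gamma$ and $\langle u_T,x_J\rangle\ge\kappa$.

The second says that this key cannot be found quickly. From here on, assume that $P\ge3$, or that $P=2$ and $Q=1$.

**Lemma 4.8 (Hiding).** For every algorithm with at most $2^J$ rounds, the output satisfies $|\langle u_T,x_J\rangle|\le\theta\|x_J\|$ with probability at least $9/10$ over the instance and the algorithm.

Together they give a normalized lower bound.

**Proposition 4.9.** There is an absolute constant $C$ with the following property. Let $\ell\ge(J+1)^C$ and $D\ge\ell2^{j_*}$. For every algorithm with at most $2^J$ rounds, there is a $C^\infty$ instance with
$$L=\zeta=\ell,\qquad\rho=\ell2^{-j_*}\mathbf 1_{j_*<J},\qquad\Delta=\ell2^J,$$
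on which $\|\nabla f(x^{\rm out})\|\ge2/\ell$ with probability at least $1/2$.

Rescaling gives our main theorem.

**Theorem 4.10.** Let $L\ge\zeta>0$, $\rho\in[0,\infty]$ and $\Delta,\varepsilon>0$. Put
$$\bar R=\frac{\zeta\Delta}{\varepsilon}\wedge\Big(D+\frac{\sqrt{D\rho}\,\Delta}{\varepsilon^{3/4}}\Big),\qquad\ell=\log_2^C(\bar R+4).$$
If $D\ge2\ell$, then every randomized algorithm that guarantees $\mathbb E\|\nabla f(x^{\rm out})\|^2\le\varepsilon$ under Assumptions 1–3 needs at least $\lfloor\bar R/(16\ell^4)\rfloor$ rounds.

**Corollary 4.11.** Under these conditions, the optimal number of rounds is $\widetilde\Theta(\bar R)$, up to an additive constant. In particular, for quadratic differences and $Q=1$, it is $\widetilde\Theta(d\wedge\zeta\Delta/\varepsilon)$ in every dimension above an absolute constant.

*Remark (When third-order similarity helps).* Up to logarithmic factors, the rate $\zeta\Delta/\varepsilon$ can be improved exactly when both $D\ll\zeta\Delta/\varepsilon$ and $D\ll\zeta^2/(\rho\sqrt\varepsilon)$. The lower bound already holds at $L=\zeta$, so it does not rely on a badly conditioned common part.

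## 5 Conclusion and Future Work

We determined, up to logarithmic factors, the round complexity of nonconvex federated learning under joint bounds on second- and third-order heterogeneity. Third-order similarity improves $1/\varepsilon$ to $1/\varepsilon^{3/4}$, at an unavoidable price that depends on the dimension. In high dimension, the large-budget rate of BVR-L-SGD remains optimal even when the Hessian differences are constant.

We have not optimized the logarithmic factors, and the lower bound does not cover constant $D$. Our model also limits the followers' evaluation points rather than their message lengths. Does the bound with $D=d$ remain true when every worker computes without limit and sends $\widetilde O(d)$ arbitrary bits per round?

## A Analysis of the Algorithm

### Proof of Lemma 4.1

Since $h$ is the average of the functions $f_p-f_1$, its Hessian has norm at most $\zeta$ and is $\rho$-Lipschitz. Let $\tilde x$ be the first point of the stage. Each column of $H-\nabla^2h(\tilde x)$ has norm at most $\rho\tau/2$, so this matrix has norm at most $\rho r/2$.

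The segment $[x,y]$ has length at most $r$ and lies within distance $Mr$ of $\tilde x$. Hence
$$\|v-\nabla f(y)\|=\Big\|\int_0^1\big(H-\nabla^2h(x+a(y-x))\big)(y-x)\,da\Big\|\le(\rho r/2+\rho Mr)r.\qquad\square$$

### Proof of Lemma 4.2

At an output point, $\|\nabla f(y)\|\le\|v\|+\sqrt\varepsilon/4\le\sqrt\varepsilon$. At any other point, $\langle\nabla f(y),v/\|v\|\rangle\ge\sqrt\varepsilon/2$. A step of length $\eta=r/K\le\sqrt\varepsilon/(2L)$ then decreases $f$ by at least $\eta\sqrt\varepsilon/2-L\eta^2/2\ge\eta\sqrt\varepsilon/4$. Sum over the $K$ steps. $\square$

### Proof of Theorem 4.3

By Lemma 4.1, the bias is at most $\sqrt\varepsilon/4$. Thus at most $n=4\Delta/(r\sqrt\varepsilon)$ calls finish without stopping. There are at most $n/M+1$ stages, and Step 1 costs $M$ rounds in each. The total is at most $M+2n+1$, and $n\le4+4\sqrt{6M\rho}\,\Delta/\varepsilon^{3/4}$.

With $H=0$, the bias is at most $\zeta r=\sqrt\varepsilon/4$, and $n+1$ rounds suffice. $\square$

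## B Analysis of the Hard Instance

### Proof of Lemma 4.4

Consecutive lengths $n_t$ differ by a factor of at most two. So $I_t$ covers at most a quarter of each interval adjacent to $[s_{t-1},s_t]$. Since $\beta_t'=0$ off $I_t$, this gives (b).

It also shows the following for $t<t'$. From the left end of $I_{t'}$ onward, $\beta_t\ge\beta(3/4)$. Up to the right end of $I_t$, $\beta_{t'}\le\beta(1/4)$. Consequently $\beta_1\ge\beta_2\ge\cdots$ pointwise. Both claims in (d) follow, because $t^+\le\mathrm{out}(v)$ there.

On $I_t\cap I_{t^+}$ we have $\beta_t-\beta_{t^+}\ge c_1$. Near any other point, $\alpha_t/\sqrt{E_t}$ is the sine or cosine of a rescaled copy of $\vartheta$. Since $n_{t^+}\ge n_t$, the derivative bounds in (a) follow.

For a node $v$ of level $j+1$, the four tokens of its children are supported within distance $2^{j-2}$ of $[s_{\mathrm{in}(v)-1},s_{\mathrm{out}(v)}]$. These intervals do not overlap and have length at least $2^{j+2}$. So at most two such nodes contribute at any $s$. As $\alpha_t\le\gamma/8$, this completes (a).

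Finally, the definitions give $n_tE_t-\sum_{i:\,i^+=t}n_iE_i=n_t$ for every $t$. Therefore $\sum_tn_t\alpha_t^2=\sum_tn_t\beta_t$, and differentiating gives (c). $\square$

### Proof of Lemma 4.5

We use the Gilbert–Varshamov argument. Take a uniform $a\times m$ matrix over $\mathbb F_2$, with $a=\lfloor\theta^2m/10\rfloor$. Let $\mathcal C$ be its row space, with $0$ and $1$ replaced by $m^{-1/2}$ and $-m^{-1/2}$.

By Hoeffding's inequality, (C2) fails with probability at most $2^ae^{-m\theta^2/2}$. Property (C3) holds unless a nonempty set of at most $2k$ columns sums to zero, which has probability at most $(em/2k)^{2k}2^{-a}$. Both bounds are below $1/2$ for small $\theta$.

Unconditionally, the keys are independent and uniform on the scaled cube. A matrix of size at most $m\times m$ with independent centered entries of sub-Gaussian norm $O(m^{-1/2})$ has norm $O(1)$ with probability at least $1-2e^{-m}$ (Vershynin, 2018, Theorem 4.4.5). There are $O(JT)$ matrices in (T1).

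By convexity, it suffices to check (T2) and (T3) at codewords. Each inequality in (T2) fails with probability at most $2e^{-m\theta^2/2}$, and there are $O(JT^34^a)$ of them.

For (T3), let $u$ be uniform on the scaled cube and $\xi$ a standard Gaussian vector. For any subspace $V$,
$$\mathbb Ee^{m\|\Pi_Vu\|^2/4}=\mathbb Ee^{\sqrt{m/2}\,\langle\Pi_V\xi,u\rangle}\le\mathbb Ee^{\|\Pi_V\xi\|^2/4}=2^{\dim V/2}.\tag{2}$$
The keys other than $u_t$ are independent of $\mathcal C_t$, and each part has at most $k$ tokens. So each of the at most $T^22^a$ inequalities in (T3) fails with probability at most $2^{k/2}e^{-m\theta^2/4}$.

Since $m\theta^2\ge\theta^{-2}$, the total failure probability is below $1/10$. $\square$

### Proof of Lemma 4.6

By (T1), $q_v$ and each of its halves have the form $\sum_{|j-j'|\le1}2^j\langle x_j,A_{jj'}x_{j'}\rangle$ with $\|A_{jj'}\|=O(1)$. Put $\mu=\max_j\|x_j\|$. In the coordinates $w$,
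$$|q_v|=O\Big(\sum_{j\le j_*}2^j\|x_j\|^2\Big),\qquad\|\nabla q_v\|=O^*(\mu),\qquad\|\nabla^2q_v\|=O(1).$$
This proves the bounds on $F$ when $j_*=J$.

Let $j_*<J$. By (T3), distinct keys have inner product at most $\theta$. Suppose that $\|x\|\le20\gamma$ and that $n$ keys satisfy $\langle u_t,x\rangle\ge\delta$. Summing over them gives $n\delta\le20\gamma\sqrt{n+n^2\theta}$. Since $\theta=\kappa\delta^2$, we get $n=O^*(\delta^{-2})$. Thus only $O^*(\delta^{-2})$ terms of (1) are nonzero near any point.

A large term of level $j$ is $2^j$ times a function of $2^{-j}w$ whose derivatives of order at most three are bounded by $\kappa^{-O(1)}$. Its $i$th derivative is therefore at most $\kappa^{-O(1)}2^{(1-i)j}$.

The $i$th derivative of $G_v$ is at most $\kappa^{-O(1)}2^{-ij_*}$. On its support, $\|w_j\|\le20\gamma2^{j_*}$ for $j\le j_*$. There $q_v=O^*(\mu2^{j_*})$, and the $i$th derivative of $q_v$ is $O^*(2^{(2-i)j_*})$ for $i\le2$. The product rule now gives all the bounds on $F$.

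For $g$, let $\sigma_t(z)=\max_{y\in\mathcal K_t}\langle y,z\rangle$. This function is convex and $1$-Lipschitz, and
$$\tfrac12\mathrm{dist}(x,\mathcal M_j(s))^2=\max_z\Big\{\langle x,z\rangle-\tfrac12\|z\|^2-\sum_{t:\,j_t=j}\alpha_t(s)\sigma_t(z)\Big\}.\tag{3}$$
The unique maximizer $z$ is $x$ minus its projection onto $\mathcal M_j(s)$. Strong concavity shows that the maximizers at $(s,x)$ and $(\bar s,\bar x)$ satisfy
$$\|z-\bar z\|\le\|x-\bar x\|+\sum_{t:\,j_t=j}|\alpha_t(s)-\alpha_t(\bar s)|.$$
By Danskin's theorem, (3) has $x$-gradient $z$ and $s$-derivative $-\sum_{t:j_t=j}\alpha_t'\sigma_t(z)$.

Since $1-\psi$ vanishes for $\|x\|\ge6\gamma$, Lemma 4.4(a) shows that $\varphi_j$ is $O^*(1)$-smooth in the variables $(2^{-j}s,x)$. Hence $g$ is $O^*(\Lambda)$-smooth.

Finally, $f(0)=0$, the function $\Gamma\ge-c_0n_1/4$ is coercive, and $\varphi_j\ge\|x_j\|^2/4-\gamma^2/2$. With the bound on $|h|$ and $\Lambda\ge8B$, these facts give coercivity and the gap. $\square$

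### Proof of Lemma 4.7

Suppose that $\|\nabla f(w)\|\le\theta$.

**Step 1: each $x_j$ is close to $\mathcal M_j(s)$.** The set $\mathcal M_j(s)$ contains $0$ and has radius at most $\gamma$, and $\Psi'\ge0$. Hence $\langle\nabla_x\varphi_j,x\rangle\ge\|x\|^2-\gamma\|x\|$. At the block attaining $\mu=\max_j\|x_j\|$, we get
$$\Lambda(\mu-\gamma)\le\theta+B(1+\mu),$$
so $\mu\le2\gamma$. Near $w$, therefore, every $\chi_j$ equals $1$ and every $\psi(x_j)$ equals $0$.

Let $z_j$ be $x_j$ minus its projection onto $\mathcal M_j(s)$. Since $h$ does not depend on $s$, (3) gives
$$\|\Lambda z_j+\nabla_{w_j}h\|\le\theta,\qquad\partial_sf=\Gamma'(s)-\sum_tn_t\alpha_t'\,\sigma_t(\Lambda z_{j_t}).\tag{4}$$
In particular, $\|z_j\|=O^*(\theta)$. Only active tokens contribute to the sum, because $\alpha_t=0$ implies $\alpha_t'=0$.

Write $x_j=z_j+\sum_{t:j_t=j}\alpha_ty_t$ with $y_t\in\mathcal K_t$, taking $y_t=0$ for inactive $t$. For active $t$, optimality of the projection means that $y_t$ maximizes $\langle\cdot,z_{j_t}\rangle$ over $\mathcal K_t$. Let $a_t=\langle u_t,y_t\rangle$, which lies in $[-\theta,1]$ by (C2). By (T1) and (T3), every part $\mathcal H$ satisfies
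$$\sum_{t\in\mathcal H}(b_t-\alpha_ta_t)^2=O^*(\theta^2).\tag{5}$$
Thus $-\delta<b_t<\alpha_t+\delta$ for all $t$. The terms of inactive large tokens vanish near $w$, and so do the gates they control. Only $O^*(1)$ terms of (1) remain.

**Step 2: the force on each token.** By (5), (T1) and (T2),
$$q_v=\sum_{t\in\mathcal G_v}n_t\alpha_ta_t\Big(\alpha_ta_t+\kappa\sum_{t'\in N(t)}\alpha_{t'}a_{t'}\Big)+O^*(\theta2^{j_*}).\tag{6}$$
Put $e_t=\omega(b_t)$ for large $t$, and $e_t=G_vb_t$ for $t\in\mathcal G_v$. Then $-\delta\le e_t\le\alpha_t+\delta$.

Regard $h$ as a function of the numbers $b_t$ and of the noise terms, and let $\lambda_t=-n_t^{-1}\partial h/\partial b_t$. Using $b\,\omega'(b)=\omega(b)+O(\delta)$, we obtain
$$\lambda_t=2e_t+\kappa\mathbf 1_{t=1}+\kappa\sum_{t':\,t\in N(t')}\frac{n_{t'}}{n_t}e_{t'}+\kappa\frac{\partial e_t}{\partial b_t}\sum_{t'\in N(t)}b_{t'}+\xi_t+O(\delta).\tag{7}$$
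Here $\xi_t=\Psi'(b_t/\kappa)q_v/(\kappa n_t)$ if $t=\mathrm{in}(v)$ controls a gate, and $\xi_t=0$ otherwise. In (7), $0\le\partial e_t/\partial b_t\le O(1)$ and $n_{t'}/n_t\in[1/2,2]$.

By (6), $-\delta\le\xi_t\le O^*(1/\kappa)$. Hence **every term of (7) is at least $-O(\delta)$**.

The vector $-\nabla_{w_j}h$ equals $\sum_{t:j_t=j}\lambda_tu_t$ plus $O(1)$ bounded multiples of vectors $Wx_{j'}$ and $W^\top x_{j'}$. By Step 1 and (5), the vector $(\lambda_t)$ is supported on $O^*(1)$ parts and has norm $O^*(1/\kappa)$. Apply (T3) and Cauchy–Schwarz to the first sum, and (T1) and (T2) to the noise. With (4), this gives, for active $t$ and all $y\in\mathcal K_t$,
$$\langle\Lambda z_{j_t},y\rangle=\lambda_t\langle u_t,y\rangle+O^*(\kappa^8).$$
Maximizing over $y$, and also substituting $y=y_t$, yields
$$\sigma_t(\Lambda z_{j_t})=\max\{\lambda_t,0\}+O^*(\kappa^8)=\lambda_ta_t+O^*(\kappa^8).\tag{8}$$

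**Step 3: propagation.** Call $t$ *aligned* if $|b_t-\alpha_t|\le\delta$, and *live* if $e_t\ge\kappa$. Inactive tokens are aligned. If $t$ is active and $\lambda_t\ge\kappa^3$, then (8) gives $1-a_t=O^*(\kappa^5)$, so $t$ is aligned by (5). Since $\kappa^2/2-O(\delta)\ge\kappa^3$, equation (7) shows:
$$\text{Token 1 is aligned. If $t$ is live, then $t$ and all of $N(t)$ are aligned.}\tag{9}$$

We next bound the gate terms. Suppose that $\xi_t\ne0$, where $t=\mathrm{in}(v)$. Then $\kappa\le b_t\le2\kappa$, so $t$ is live, hence aligned, and $\alpha_t\le3\kappa$. By Lemma 4.4(d), all amplitudes $\alpha_{t'}$ in $\mathcal G_v$ are $O^*(\kappa)$. Equation (6) now gives $q_v=O^*(\kappa^22^{j_*})$, so $\xi_t=O^*(\kappa)$.

Consequently $\lambda_t=2e_t+O^*(\kappa)$ for every $t$. By (4), (8) and Lemma 4.4(a),
$$\partial_sf=\Gamma'(s)-2\sum_tn_t\alpha_t'e_t+O^*(\kappa).\tag{10}$$

**Step 4: the clock.** There are two cases.

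*Case A: no current token is live.* Current tokens contribute $O^*(\kappa)$ to (10). All others have $\alpha_t'\le0$ and $e_t\ge-\delta$. Thus
$$\partial_sf\ge\Gamma'(s)-O^*(\kappa).$$

*Case B: some current token is live.* By (9) and Lemma 4.4(b), all current tokens are aligned. We claim that $G_v=1$ whenever $\mathcal G_v$ contains a current token. This is trivial if $j_*=J$.

Otherwise, the live current token belongs to $\mathcal G_v$ or is one of $\mathrm{in}(v)$ and $\mathrm{out}(v)$. If it belongs to $\mathcal G_v$, then $G_v>0$, which makes $\mathrm{in}(v)$ live. Since $\mathrm{in}(v)\in N(\mathrm{out}(v))$, statement (9) shows in all three situations that $\mathrm{in}(v)$ is aligned. Lemma 4.4(d) gives $b_{\mathrm{in}(v)}\ge\sqrt{c_1}-\delta\ge2\kappa$, which proves the claim.

Thus $e_t=\alpha_t+O(\delta)$ for current tokens. All others have $\alpha_t'\le0$ and $e_t\le\alpha_t+\delta$. For $s\in[0,s_T]$, Lemma 4.4(c) therefore gives
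$$\partial_sf\le\Gamma'(s)-2\sum_tn_t\alpha_t\alpha_t'+O^*(\kappa)\le-c_0/2+O^*(\kappa).$$

We can now exclude every $s\le s_T$, using $|\partial_sf|\le\theta$.

- If $s\le0$, then $\Gamma'=-c_0/2$, only token 1 can be active, and $\alpha_1'\ge0$. So (10) is at most $-c_0/2+O^*(\kappa)$.
- If $0\le s\le n_1/2$, token 1 is current and aligned, with $\alpha_1^2\ge\beta(0)>0$. It is therefore live, and Case B applies.
- If $n_1/2\le s\le s_T$, then $\Gamma'=c_0/2$. Either case gives $|\partial_sf|\ge c_0/2-O^*(\kappa)$.

Hence $s>s_T$. Case A is impossible there too, and only token $T$ can be current. So $T$ is live, and $b_T\ge\kappa$. $\square$

### Proof of Lemma 4.8

**Step 1: rounds become turns.** Give the codebooks to the algorithm, and condition on them and on its randomness. A follower's evaluation is then a query to $h^0$ or $h^1$. When $P=2$ and $Q=1$, it is one query to each.

Consider a sequential algorithm that, in *turn* $i$, makes $2Q$ adaptive queries to $h^{(i+1)\bmod2}$. This is the half that does not contain link $i$. It can simulate round $i$ at the end of turn $i$ and the beginning of turn $i+1$. We regard the output as a further query in turn $2^J+2<T$.

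Number the queries by $\nu$. Let $V_j^\nu$ be the span of the blocks $x_j$ of the last $k$ queries, up to and including query $\nu$. We say that query $\nu$, made in turn $i$, *exposes* a token $t>i$ if
$$\|\Pi_{V_{j_t}^\nu}u_t\|^2>50k/m.$$
Since $50k/m\le\theta^2$, it suffices to show that no exposure occurs with probability at least $9/10$.

**Step 2: truncation.** In turn $i$, delete from the queried function the terms of all large tokens $t>i$ and all groups with $\mathrm{in}(v)>i$. At a query that exposes nothing, these terms vanish in a neighborhood. Indeed, on the support of the relevant cutoff, $|b_t|\le20\gamma\theta<\delta$. The original and truncated executions thus make the same queries up to and including the first exposure. We analyze the truncated one.

Write the part of $q_v$ belonging to $h^o$ as $\sum2^j\langle x_j,A^{v,o}_{jj'}x_{j'}\rangle$. Each $A$ is a noise matrix plus terms $c\,u_tu_{t'}^\top$, with $|t-t'|\le1$ and $c\in\{1,\kappa\}$. Because link $i$ is absent, the answer to a query in turn $i$ is determined by:

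- the keys $u_1,\dots,u_i$;
- the products $A^{v,o}_{jj'}x_{j'}$ and $(A^{v,o}_{jj'})^\top x_j$, for the queried half $o$ and all groups with $\mathrm{in}(v)\le i$.

We include all of these in the transcript.

**Step 3: removing one key.** Fix a query $\nu$ in turn $i$ and a token $t>i$. Condition also on all keys other than $u_t$. Let $\mathcal E$ be the event that no earlier query exposes any token, and $\mathcal F$ the event that query $\nu$ exposes $t$.

View the collection of all matrices $A$ as one vector
$$\mathbf A=\mathbf A_0+\mathbf S+\mathbf W.$$
Here $\mathbf W$ is the noise, and $\mathbf S$ consists of the at most five rank-one terms containing $u_t$. The transcript before the answer to query $\nu$ depends on $u_t$ only through adaptive linear measurements of $\mathbf A$. Let $\Pi$ project onto the span of these measurements.

We claim that
$$\|\Pi\mathbf S\|^2\le2500k/m\quad\text{on }\mathcal E.\tag{11}$$
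Consider one term of $\mathbf S$, with keys $u_t$ and $u_{t'}$, in a matrix $A^{v,o}_{jj'}$. If this matrix has not been measured, the term contributes nothing. Otherwise let $\nu'<\nu$ be the last query that measured it, made in turn $i'\le i$. The queried half lacks link $i'$, and $t>i'$. So $t'>i'$ as well.

All measurements of this matrix occurred in turns between $\mathrm{in}(v)$ and $i'<\mathrm{out}(v)$. These turns contain at most $Q2^{j_*+3}\le k$ queries. The measurements therefore lie in $V_j^{\nu'}\otimes\mathbb R^m+\mathbb R^m\otimes V_{j'}^{\nu'}$. On $\mathcal E$, the projection of the term has squared norm at most
$$\|\Pi_{V_{j_t}^{\nu'}}u_t\|^2+\|\Pi_{V_{j_{t'}}^{\nu'}}u_{t'}\|^2\le100k/m.$$
The triangle inequality over the five terms proves (11).

Let $\mathbb P_0$ be the law obtained by deleting $\mathbf S$, with $u_t$ still uniform on $\mathcal C_t$. Orthonormalize the measurements in the order in which they are made. Given the past and $u_t$, each new measurement is Gaussian with variance $2500/m$. So, for fixed $u_t$, the likelihood ratio of the transcript with respect to $\mathbb P_0$ is
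$$Z_{\mathbf S}=\exp\Big(\frac m{2500}\Big(\langle\Pi\mathbf S,\mathbf A-\mathbf A_0\rangle-\tfrac12\|\Pi\mathbf S\|^2\Big)\Big).$$
We have $Z_{\mathbf S}^2=Z_{2\mathbf S}\exp(m\|\Pi\mathbf S\|^2/2500)$. Since $Z_{2\mathbf S}$ is also a likelihood ratio, (11) gives
$$\mathbb E_0[Z_{\mathbf S}^2\mathbf 1_{\mathcal E}]\le e^k.$$

Under $\mathbb P_0$, the key $u_t$ is independent of $V=V_{j_t}^\nu$, and $\dim V\le k$. The quantity $\|\Pi_Vu_t\|^{2k}$ is a polynomial of degree $2k$ in $u_t$. By (C3), its mean is the same as for independent signs. So (2) gives $\mathbb E_0(m\|\Pi_Vu_t\|^2/4)^k\le k!\,2^{k/2}$, and Markov's inequality gives
$$\mathbb P_0(\mathcal F)\le(4\sqrt2/50)^k\le e^{-2k}.$$

By Cauchy–Schwarz, $\mathbb P(\mathcal E\cap\mathcal F)\le e^{-k/2}$. There are at most $2QT^2$ pairs $(\nu,t)$, and $k\ge Q/\theta$. The probability of any exposure is therefore below $1/10$. $\square$

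### Proof of Proposition 4.9

We have $2\gamma\theta<\kappa$. By Lemmas 4.5, 4.7 and 4.8, with probability at least $4/5$ the instance is typical and the output has gradient norm greater than $\theta$.

To obtain $C^\infty$ objectives, convolve $g$ with a symmetric smooth probability density of small support. This preserves the smoothness constant. If the support is small enough, it changes $g$ by at most $1$ and $\nabla g$ by at most $\theta/2$, uniformly. The new $g$ is still determined by the codebooks, so Lemma 4.8 is unaffected. The preceding conclusion then holds with $\theta/2$.

By averaging, it holds with probability at least $1/2$ on some fixed typical instance. The quantities $B$, $\Lambda$ and $1/\theta$ are polynomial in $J+1$, and the dimension $1+(J+1)m$ is at most $(J+1)^{O(1)}Q2^{j_*}$. Lemma 4.6 gives the stated parameters for a large enough $C$. We reach dimension $d$ by adding coordinates on which the objectives do not depend. $\square$

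### Proof of Theorem 4.10 and Corollary 4.11

We may assume $\bar R\ge16\ell^4$. Choose
$$J=\Big\lfloor\log_2\frac{\bar R}{8\ell^4}\Big\rfloor,\qquad j_*=J\wedge\Big\lfloor\log_2\frac D\ell\Big\rfloor,\qquad a=\frac{\Delta}{\ell^2\sqrt\varepsilon\,2^J}.$$
Then Proposition 4.9 applies. Rescale its objectives to $a\ell\sqrt\varepsilon\,f_p(x/a)$. An algorithm for the rescaled problem gives one for the original problem with the same number of rounds.

The rescaled gap is at most $\Delta$. The smoothness and the second-order heterogeneity are at most $\ell^4\varepsilon2^J/\Delta\le\zeta\le L$.

If $j_*=J$, the differences are quadratic. Otherwise $2^J>D/\ell$ and $2^{j_*}\ge D/(2\ell)$. The first inequality gives $\bar R\ge2D$, and hence $\bar R\le2\sqrt{D\rho}\,\Delta/\varepsilon^{3/4}$. The third-order heterogeneity is then at most
$$\frac{\ell^6\varepsilon^{3/2}4^J}{\Delta^22^{j_*}}\le\frac{\ell^6\varepsilon^{3/2}}{\Delta^2}\cdot\frac{\bar R^2}{64\ell^8}\cdot\frac{2\ell}D\le\frac\rho{8\ell}.$$

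Thus Assumptions 1–3 hold. Every algorithm with at most $2^J$ rounds has an instance on which $\|\nabla f(x^{\rm out})\|\ge2\sqrt\varepsilon$ with probability at least $1/2$, so that $\mathbb E\|\nabla f(x^{\rm out})\|^2\ge2\varepsilon$. Since $2^J\ge\bar R/(16\ell^4)$, the theorem follows.

For the corollary, Theorem 4.3 gives $O(1+\bar R)$ rounds, because $M\le3D$. When $\rho=0$ and $Q=1$, we have $\bar R\le d$, so the condition $d\ge2\ell$ holds for all $d$ above an absolute constant. $\square$
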